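# PACKING AND COVERING WITH INTEGRAL FEASIBLE FLOWS IN AN ORDER OF LAG (log m)^{3/2+o(1)}

Claude

*Autonomous unpublished manuscript*

**Short title:** Balanced Flow Packings and Coverings

**Key words:** Network flows, covering and packing, integer decomposition, discrepancy, effective resistance

## Abstract

In an integral supply-demand network with $m$ arcs, an integral flow for $k$ times the supplies and capacities is a sum of $k$ integral feasible flows. It is shown that these flows can be chosen and ordered so that every partial sum is within $O((\log m)^{3/2}(\log\log m)^{1/2})$ of its proportional share on every arc. The bound is independent of $k$, the supplies and the capacities. A theorem of Schmidt implies that it cannot be reduced below order $\log m$. The proof is one of existence. Applications are given to optimal packings and coverings and to doubly stochastic matrices.

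## 1. Introduction

Let $G=(V,E,a,c)$ be a supply-demand network with $m$ arcs, integral net supplies $a$ and integral capacities $c$. A *feasible flow* is a vector $x$ with

$$x(\delta^+(v))-x(\delta^-(v))=a_v\quad(v\in V),\qquad 0\le x_e\le c_e\quad(e\in E).$$

Write $kG=(V,E,ka,kc)$, and let the rows of a matrix $A$ list the integral feasible flows of $G$. An integral vector $w\ge0$ gives rise to two problems.

*Packing problem $P(A,w)$:* maximize $\mathbf 1\cdot y$ subject to $yA\le w$, $y\ge0$ integral.

*Covering problem $C(A,w)$:* minimize $\mathbf 1\cdot y$ subject to $yA\ge w$, $y\ge0$ integral.

Both rest on the theorem of Fulkerson and Weinberger [7] that an integral feasible flow $x$ in $kG$ is a sum $z^1+\dots+z^k$ of integral feasible flows in $G$. Bixby, Marcotte and Trotter [5] stressed that $k$ may be enormous compared with $G$, and found such a sum in a number of steps independent of $k$.

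We ask how evenly the sum can be arranged, again independently of $k$. Define its *lag* to be

$$\max_{t\le k}\ \bigl\|z^1+\dots+z^t-(t/k)x\bigr\|_\infty .$$

A packing of small lag can be stopped after any fraction of its terms, having used essentially no more than that fraction of each $w_e$. For parallel arcs carrying one unit this is the chairman assignment problem. Tijdeman [16] showed that lag less than 1 is then possible; see [9] for a recent extension. For bipartite networks it is the constant-rate case of the problem of following a fluid schedule in a crossbar switch [12, 15].

Two general bounds are readily available. For the first, put $k_1=\lfloor k/2\rfloor$, round $(k_1/k)x$ to an integral feasible flow $x'$ in $k_1G$, and recurse on $x'$ and $x-x'$. Each level adds at most 1 to the lag. With logarithms to base 2,

$$\text{lag}\le\lceil\log k\rceil\ \text{ can be achieved.}\tag{1}$$

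Recursive splitting of this kind is used in [15]. For the second, write $x$ with $O(m)$ distinct flows, each a rounding of $x/k$, and order them by Tijdeman's theorem. This gives lag $O(m)$. The Steinitz lemma, even in its recent Euclidean form [11], also yields a power of $m$. We know of no published bound that is independent of $k$ and smaller than a power of $m$.

We prove that lag $O((\log m)^{3/2}(\log\log m)^{1/2})$ can always be achieved. The arcs are made integral in stages, those carrying least flow first. Each stage takes only $O(\log m)$ halvings, and its errors are spread over the arcs not yet fixed. There may be about $m$ stages, however, and the arcs to be rounded differ from one halving to the next.

Section 2 shows that the squared errors of all possible roundings fit within budgets chosen in advance, which total $O(\log m\log\log m)$ on each arc. Section 3 constructs the decomposition. Section 4 contains the lower bound and further applications.

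## 2. Budgets for the rerouting of errors

In this section and the next, $n$ is a power of two that exceeds $|V|$, $|E|$ and a large absolute constant. Paths and cycles ignore direction unless they are called directed. Squares of vectors are taken coordinatewise.

For $F\subseteq E$, let $L(F)$ be the space of real circulations, of either sign, supported in $F$. A *component* of $F$ is a component of $(V,F)$. These components are the nodes of the contracted graph $G/F$.

Give the arcs resistances $\rho>0$. Put $W=\rho(E)$ and $\|y\|_\rho^2=\rho\cdot y^2$. If $e$ lies on a cycle of $F$, let

$$R_\rho(F,e)=\min\{\|y\|_\rho^2: y\in L(F),\ y_e=1\}.$$

This quantity is nondecreasing in $\rho$ and nonincreasing in $F$. Write the minimizer as a sum of cycles that agree with it in sign. Each of them contains $e$, since otherwise it could be dropped. Hence all entries of the minimizer lie in $[-1,1]$.

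Fix sets $E=B_0\supseteq B_1\supseteq\dots\supseteq B_s=\emptyset$ with $s\le n$. Put $M_b=B_{b-1}\setminus B_b$ and $U_b=E\setminus B_b$.

A *chain* is a sequence $(F_1,e_1),\dots,(F_q,e_q)$ in which $e_i$ lies on a cycle of $F_i$ and $F_{i+1}\subseteq F_i-e_i$. It is a *$b$-chain* if $F_1\subseteq B_{b-1}$ and $B_b\subseteq F_q-e_q$. Subsequences of chains are chains, and $b$-chains for increasing $b$ can be concatenated into a chain. Our aim is to bound $\sum R_\rho(F_i,e_i)$, over all $b$-chains, by a single linear function of $\rho$.

First consider any chain. Extend a spanning forest of $F_q-e_q$ successively to spanning forests of $F_{q-1}-e_{q-1},\dots,F_1-e_1$. For a $b$-chain, begin with a spanning forest of $B_b$. The fundamental cycle $\chi^i$ of $e_i$ lies in $F_i$, and the later $\chi^j$ vanish at $e_i$. So the squared distance from $\chi^i$ to the span of the later cycles is at least $R_\rho(F_i,e_i)$.

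Fundamental cycles form a totally unimodular matrix. The Cauchy–Binet formula for their Gram determinant therefore gives

$$\prod_i R_\rho(F_i,e_i)\le W^q/q!\le(3W/q)^q .$$

This proves

**Lemma 1:** *A chain in which every $R_\rho(F_i,e_i)\ge\varepsilon$ has at most $3W/\varepsilon$ terms.* □

Next let $d=d_b$ denote effective resistance in $(V,B_b)$, taken as infinite between components. We use the following standard facts [10].

- The function $d$ is a metric, bounded by the resistance of any connecting path.
- The effective conductance from a vertex to a union of two sets is at most the sum of the conductances to the two sets.
- For any $p$ vertices of one component, there are conductances $\kappa_{uv}\ge0$ on their pairs that reproduce $d$ on those vertices. They satisfy Foster's identity [6], $\sum\kappa_{uv}d(u,v)=p-1$.

Two distinct vertices of a component $K$ of $B_b$ are *partners* if they are joined by a path in $B_{b-1}$ having no arc and no interior vertex in $K$. Let $\nu_b(\varepsilon)$ be the largest size of a set $N$ of vertices, pairwise at distance at least $\varepsilon$, each of which has a partner at distance at least $\varepsilon$. We turn such a set into a long chain.

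Grow $F$ from $B_b$ within $B_{b-1}$. Let $P$ consist of those ends of arcs of $F\setminus B_b$ that lie in components of $B_b$ meeting $N$. Suppose one such component $K$ has $|N\cap K|>2|P\cap K|$.

Discard the points of $N\cap K$ at distance less than $\varepsilon/2$ from $P\cap K$. Each point of $P$ removes at most one, so a set $N'$ with $|N'|>|P\cap K|$ remains. Foster's identity on $N'\cup(P\cap K)$ gives

$$\sum_{u\in N'}\sum_v\kappa_{uv}\le 8|N'|/\varepsilon .$$

Thus some $u\in N'$ has conductance at most $8/\varepsilon$ to $P\cap K$. If $u'$ is its distant partner, the resistance from $u$ to $(P\cap K)\cup\{u'\}$ is at least $\varepsilon/9$.

Follow the partner path from $u$ until it first returns to the component of $F$ containing $u$. Its first arc $e$ is outside $F$, because $u\notin P$. Shorten this portion to a cycle of $G/F$ through $e$, and add its arcs to $F$ to obtain $F'$.

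Let $y\in L(F')$ have $y_e=1$. Its restriction to $K$ has net supply $\pm1$ at $u$ and zero outside $P\cup\{u,u'\}$. Hence $R_\rho(F',e)\ge\varepsilon/9$. Replace $F$ by $F'$ and repeat while possible, say $q_b$ times. In reverse order, the pairs $(F',e)$ form a $b$-chain.

Call a component *large* if its arcs have total resistance at least $\varepsilon$. Components meeting $N$ are large. A repetition that joins $j+1$ large components, which we count as $j$ mergers, adds at most $2+2j$ points to $P$. If there are $j_b$ mergers in all, then at termination

$$|N|\le2|P|\le4q_b+4j_b .$$

As $b$ runs from $s$ down to 1, the sets $F$ form one increasing family. The large components that are created wholly from small ones have disjoint arc sets, so $\sum j_b\le W/\varepsilon$. Lemma 1 gives $\sum q_b\le27W/\varepsilon$. We obtain

**Lemma 2:** $\sum_b\nu_b(\varepsilon)\le112\,W/\varepsilon$. □

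A *$b$-scheme* is an undirected graph $H$ on $V$, each edge of finite length $d_b$, in which any two partners are joined by a path of at most $h=10\log^2n$ edges. Write $d_b(H)$ for its total length. We build short schemes from nets, in the spirit of the ball-packing arguments for Steiner forests [3].

Put $\varepsilon_j=2^{-j}W$ for $0\le j\le j^*=2\log n$. For $j<j^*$, let $N_j$ be an inclusionwise maximal set of the kind counted by $\nu_b(\varepsilon_j)$. Put $N_{j^*}=V$ and $N_{-1}=\emptyset$.

At level $j$, scan the pairs in $N_j\cup N_{j-1}$ at distance at most $4\varepsilon_j$. Make a pair an edge unless it is already joined by a path of at most $2\log n$ edges of that level. This is the greedy spanner of [1]. It has no cycle of length at most $2\log n+1$, and hence no subgraph of minimum degree 3. So it has at most $2|N_j\cup N_{j-1}|$ edges. Let $H_b$ be the union of the levels.

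For partners $u,u'$, let $j$ be least with $d(u,u')\ge\varepsilon_j$, or $j=j^*$ if there is no such index. For $i\ge j$, choose $u_i,u_i'\in N_i$ within $\varepsilon_i$ of $u,u'$, with $u_{j^*}=u$ and $u'_{j^*}=u'$. Then $d(u_j,u_j')\le4\varepsilon_j$. For $i>j$, both $d(u_i,u_{i-1})$ and $d(u'_i,u'_{i-1})$ are at most $3\varepsilon_i$. So $H_b$ is a $b$-scheme, and Lemma 2 gives

$$\sum_b d_b(H_b)\le c_0W\log n\tag{2}$$

for an absolute constant $c_0$.

Now let $\rho$ vary. Let $\mathcal G_b$ be the convex hull of the vectors $\sum_{uv\in H}(\xi^{uv})^2$, where $H$ is a $b$-scheme and $\xi^{uv}$ is a unit $u$–$v$ flow in $B_b$. This set does not depend on $\rho$.

Some point of $\sum_b\mathcal G_b$ has all coordinates below $2c_0\log n$. Otherwise separation would give a nonzero $\rho\ge0$ with $\rho\cdot g\ge2c_0\rho(E)\log n$ throughout that set, and a slight increase of $\rho$ would contradict (2). Since effective resistance is the least energy of a unit flow, we have

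**Lemma 3:** *There are vectors $g^b\ge0$, with $\sum_b g^b_f=O(\log n)$ for every arc $f$, such that for every $b$ and every $\rho$ some $b$-scheme has $d_b(H)\le\rho\cdot g^b$.* □

It remains to bound a $b$-chain in terms of a scheme. Fix $\rho$ and $\varepsilon$, and put $\delta=2^{-36}\varepsilon$. Retain and renumber the $q=q(\varepsilon)$ terms of the chain with $R_\rho\ge\varepsilon$. Let $S$ be the set of arcs of $M_b$ on their fundamental cycles.

In $G/B_b$, the set $S$ has cycle rank $q$ and no bridge. A circulation on $S$ is determined by its values at $e_1,\dots,e_q$. Consequently,

$$\text{a member of }L(B_b\cup S)\text{ that vanishes at }e_1,\dots,e_{i-1}\text{ lies in }L(F_i).\tag{3}$$

In each connected piece of $S$, designate as *junctions* the nodes of degree at least 3, together with one node containing the most vertices of $G$. The junctions cut $S$ into at most $3q$ paths, possibly closed, which we call *threads*. Their ends in $G$ are at most $6q$ *terminals*.

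The *items* of a thread are its arcs $f$, of weight $\rho_f$, and its interior nodes $K$, of weight $\rho(K)$. A thread is *long* if its total weight is at least $\delta$. Let $\pi(\delta)$ be the number of long threads.

Join two terminals if their distance is less than $\delta$, and call the resulting connected sets *clusters*. A cluster is *open* if one of its terminals has a partner at distance at least $\delta$. There are at most $\nu_b(\delta)$ open clusters. A cycle of $S$ enters and leaves a junction at terminals that are equal or are partners. So a circulation on $S$ has zero net flow into every cluster that is not open.

Require in addition zero net flow into the open clusters, and zero flow on the long threads. This leaves a space of dimension

$$q'\ge q-\nu_b(\delta)-\pi(\delta).$$

It is isomorphic to the circulation space of an auxiliary graph on the terminals, whose edges are the remaining threads and spanning trees of the clusters. There are at most $9q$ such edges. Each is represented in $G$ by a unit flow of energy less than $\delta$.

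Take $q'$ fundamental cycles of the auxiliary graph, and replace each edge by its flow. We obtain $q'$ members of $L(B_b\cup S)$ whose restrictions to $S$ are integral and independent. Consider the volume they span in the norm $\|\cdot\|_\rho$.

Expand their exterior product in terms of the edge flows. There are at most $2^{9q}$ terms, with coefficients $0,\pm1$. So the volume is at most $2^{9q}\delta^{q'/2}$.

On the other hand, unimodular operations put the vectors in echelon form with respect to $e_1,\dots,e_q$ without changing the volume. By (3), a vector with leading index $i$ is then at squared distance at least $R_\rho(F_i,e_i)$ from the span of the later ones. So the volume is at least $\varepsilon^{q'/2}$. Comparing the two bounds gives $q'\le q/2$, whence

$$q(\varepsilon)\le2\nu_b(\delta)+2\pi(\delta).\tag{4}$$

To estimate $\nu_b(\delta)$, regard a $b$-scheme $H$ as a network of line segments of lengths $d$. The open balls of radius $\delta/2$ in $H$ about the points being counted are disjoint. Each contains the initial length $\delta/2$ of a path of at most $h$ edges. Edges shorter than $\delta/4h$ account for at most half of that length. The balls together cover at most $\delta$ of any edge. Therefore

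$$\delta\,\nu_b(\delta)\le4\sum\{\min(d(u,v),\delta): uv\in H,\ \delta\le4h\,d(u,v)\}.\tag{5}$$

To estimate $\pi(\delta)$, give each arc the share $p=1/n$ and each node $K$ the share $p=|K|/|K^+|$. Here $K^+$ is the component of $B_{b-1}$ containing $K$, and $|\cdot|$ counts vertices. Interior nodes have $p\le\frac12$, by the choice of junctions.

The shares along a thread total at most 2. Items of weight below $p\delta/8$ thus contribute at most $\delta/4$ to it. Different threads have no item in common, so

$$\delta\,\pi(\delta)\le2\sum\{\min(\text{weight},\delta):\ \delta\le8\,\text{weight}/p\}.\tag{6}$$

The sum in (6) is over all arcs of $M_b$ and all components of $B_b$ with $p\le\frac12$.

For the original chain, $\sum_iR_\rho(F_i,e_i)\le\sum_\varepsilon\varepsilon\,q(\varepsilon)$, where $\varepsilon$ ranges over the integral powers of two. Summing (4)–(6) bounds this by a constant times

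$$d(H)\log h+\rho(M_b)\log n+\sum_K\rho(K)\log\frac{|K^+|}{|K|}.$$

Choose $H$ by Lemma 3 and replace $d(H)$ by $\rho\cdot g^b$. The result is linear in $\rho$. For a fixed arc, the coefficients from the last sum telescope over $b$ to at most $\log n$. This establishes the

**Proposition:** *There are vectors $\ell^1,\dots,\ell^s\ge0$ and a number $\Lambda\ge1$, with $\Lambda=O(\log n\log\log n)$, such that $\sum_b\ell^b_f\le\Lambda$ for every arc $f$, and*

$$\sum_iR_\rho(F_i,e_i)\le\rho\cdot\ell^b$$

*for every $b$, every $b$-chain and every $\rho>0$.* □

## 3. Balanced solution of P(A,w), C(A,w)

We measure errors by a hyperbolic cosine, following Spencer [14]. Put

$$\lambda=(50000\Lambda)^{-1/2},\qquad\theta^b=\ell^b/(2\Lambda),\qquad\Phi_\theta(x)=\sum_f\exp(-\theta_f)\cosh\lambda x_f .$$

Thus $\sum_b\theta^b\le\frac12$ coordinatewise. The function $\Phi_\theta(x)$ is convex in $x$ and decreasing in $\theta$. For $\omega>0$, let

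$$\psi_\omega(u)=\sum_f\omega_f(\cosh u_f-1).$$

For real $t$ and $0\le\alpha\le\frac12$,

$$\exp(t-\alpha)\le1+t+5(\cosh t-1)-\alpha/2 .$$

Indeed, $\exp t\le1+t+2(\cosh t-1)$ and $\exp(-\alpha)\le1-3\alpha/4$, which settles the case $\exp t\ge\frac23$. In the other case $3(\cosh t-1)\ge\frac14\ge\alpha/2$.

Let $\omega_f$ be the $f$th term of $\Phi_\theta(x)$, and apply this inequality with $t=\pm\lambda u_f$ and $\alpha=\theta^b_f$. We find that

$$\psi_\omega(\lambda u)\le2500\lambda^2\,\omega\cdot\ell^b\quad\Longrightarrow\quad\Phi_{\theta+\theta^b}(x+u)\le\Phi_\theta(x)+\nabla\Phi_\theta(x)\cdot u.\tag{7}$$

The following algorithm produces roundings that satisfy the hypothesis of (7). It moves in directions of least energy, as does the Gram–Schmidt walk [4], and it raises resistances exponentially, as in on-line routing [2]. For $T\subseteq M_b$, let $\operatorname{cyc}(T)$ be the cycle rank of $T$ in $G/B_b$. Put $\mu=8\lambda$ and $\eta=5\mu^2$.

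**Algorithm ROUND:**

**Input:** An index $b$, weights $\omega>0$, and a circulation $Z$ that is integral on $U_{b-1}$.

**Output:** A vector $r\in L(B_{b-1})$ such that $Z+r$ is integral on $U_b$, $|r_e|<1$ on $M_b$, and

$$\psi_\omega(2\lambda r)\le1000\lambda^2\,\omega\cdot\ell^b.\tag{8}$$

- **Step 0:** Set $r\leftarrow0$ and $\gamma\leftarrow0$. Let $S$ be the set of arcs of $M_b$ on which $Z$ is fractional. Let $J$ be the complement in $S$ of a spanning forest of $S$ in $G/B_b$.
- **Step 1:** Let $T$ be the set of arcs of $M_b$ on which $Z+r$ is fractional, and put $F=B_b\cup T$. If $\operatorname{cyc}(T)\le1$, go to Step 3. Otherwise put $\rho_f=\omega_f\exp(\eta\gamma_f)$. Choose a $b$-chain $(F,e),(F-e,e')$ that minimizes $R_\rho(F,e)+R_\rho(F-e,e')$. Let $y,y'$ be the two minimizing circulations.
- **Step 2:** Choose a nonzero $u=\alpha y+\beta y'$ with $\sum_{f\in J}u_f=0$. Choose its sign so that $\Theta=\sum_f\omega_f\exp(-\eta\gamma_f)\cosh\mu r_f$ has nonpositive derivative as $r$ moves along $u$. Scale $u$ to the first point at which an arc of $T$ becomes integral. Set $r\leftarrow r+u$ and $\gamma\leftarrow\gamma+y^2+y'^2$, and go to Step 1.
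- **Step 3:** If $T\ne\emptyset$, take $e\in T$. Move $r$ along the minimizer for $R_\omega(F,e)$ until $T$ becomes integral, in a direction that rounds down at least half of $J\cap T$. Stop. □

The fractional arcs of a circulation in $G/B_b$ contain no bridge. So in Step 3 a nonempty $T$ is a single cycle. Either direction makes all its arcs integral at once, and the two directions round each arc oppositely. Thus the algorithm is well defined.

We verify (8). In Step 2, $|u_e|\le1$ and $|u_{e'}|\le1$. Hence $|\alpha|\le1$ and $|\beta|\le2$, so that $\|u\|_\infty\le3$ and $u^2\le5(y^2+y'^2)$. Since $\exp(t-t^2)\le1+t$ for $|t|\le\frac12$, the quantity $\Theta$ never increases in Step 2.

Let $F_i$ be the set $F$ in the $i$th execution of Step 2, and let $f_i$ be an arc that it makes integral. The pairs $(F_i,f_i)$ form a $b$-chain. In every execution but the last, $(F_i,f_i),(F_i-f_i,f_{i+1})$ was a candidate in Step 1. So

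$$\|y\|_\rho^2+\|y'\|_\rho^2\le R_{\rho^*}(F_i,f_i)+R_{\rho^*}(F_{i+1},f_{i+1}),$$

where $\rho^*_f=\omega_f\exp(\eta\gamma_f)$ for the final $\gamma$. The last execution is bounded by its own chain. By the Proposition, these energies total at most $3\rho^*\cdot\ell^b$.

Each execution raises $\rho(E)$ by at most $2\eta$ times its energy. Hence $\Omega=\rho^*(E)-\omega(E)$ satisfies

$$\Omega\le6\eta\,\rho^*\cdot\ell^b\le6\eta(\omega\cdot\ell^b+\Lambda\Omega).$$

As $12\eta\Lambda<1$, it follows that $\Omega\le12\eta\,\omega\cdot\ell^b$.

Let $r'$ be the value of $r$ on reaching Step 3. We have

$$\cosh(t/2)\le\sqrt{\cosh t}\le\tfrac12\bigl(\exp(-\eta\gamma_f)\cosh t+\exp(\eta\gamma_f)\bigr).$$

Together with $\Theta\le\omega(E)$, this gives $\psi_\omega(4\lambda r')\le\Omega/2\le1920\lambda^2\omega\cdot\ell^b$.

The last move $r''$ has $\|r''\|_\infty\le1$ and $\|r''\|_\omega^2\le\omega\cdot\ell^b$. Hence $\psi_\omega(4\lambda r'')\le16\lambda^2\omega\cdot\ell^b$. Convexity now gives (8).

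The set $J$ ensures that the rounding also splits $S$ evenly. Suppose $Z$ is half-integral on $M_b$ and $q=\operatorname{cyc}(S)\ge2$. The function $\operatorname{rk}(I)=q-\operatorname{cyc}(S\setminus I)$ is the rank function of a cographic matroid in which $J$ is a base. Let $S^+,S^-$ be the sets of arcs rounded up and down.

The arcs rounded before Step 3 have rank at least $q-1$. So either those rounded up or those rounded down have rank at least $q/4$. In the second case we interchange "up" and "down" in Step 3, so it suffices to treat the first.

Because $r'$ sums to zero over $J$, at most half of $J$ has been rounded up before Step 3. After Step 3, at least a quarter of $J$ has therefore been rounded down. Both $S^+$ and $S^-$ thus have rank at least $q/4$. We have verified

**Lemma 4:** *Algorithm ROUND meets its output requirements, for either direction in Step 3. If $Z$ is half-integral on $M_b$ and $\operatorname{cyc}(S)\ge2$, that direction can be chosen so that $\operatorname{cyc}(S^\pm)\le\frac34\operatorname{cyc}(S)$.* □

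Two neighbouring partial sums must also be rounded together, so that their difference stays nonnegative. Assume from now on that every component of every $B_b$ is strongly connected. A *$b$-step* is a vector on $U_b$ that is zero or is the incidence vector of a directed cycle of $G/B_b$.

Let $X$ be a circulation, and let $t$ and $\theta$ be given. Let $Z^0,Z^1$ be circulations, integral on $U_{b-1}$, whose difference $Z^1-Z^0$ there is a $(b-1)$-step $\chi$. Replace each $Z^i$ by the minimizer of $\Phi_\theta(Z-tX)$ over $Z^i+L(B_{b-1})$. Both gradients are then orthogonal to $L(B_{b-1})$. Let $\omega^i$ be the vector of terms of $\Phi_\theta(Z^i-tX)$, and put $\xi=Z^1-Z^0$.

By the mean value theorem, the difference of the gradients has coordinates $\lambda^2\rho_f\xi_f$, where $\rho_f$ is the $f$th term of $\Phi_\theta$ at an intermediate argument. So $\xi$ is the circulation of least $\rho$-energy extending $\chi$. The cycle decomposition argument of Section 2 gives $\|\xi\|_\infty\le1$; compare the ripple theorem of [8]. Therefore $\rho,\omega^0,\omega^1$ agree coordinatewise within a factor of 2.

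Insert directed paths in the components of $B_{b-1}$ to extend $\chi$ to a $b$-step $\chi'$, taking $\chi'=0$ if $\chi=0$. Starting with $F=B_{b-1}$, delete one at a time the arcs $e\in M_b$ with $\chi'_e=0$. Maintain the least-energy extension of $\chi$ supported in $U_{b-1}\cup F$. Its entries always lie in $[-1,1]$.

If $e$ is a bridge of $F$, all such extensions agree at $e$, and so vanish there. Otherwise the deletion subtracts a multiple, of absolute value at most 1, of the minimizer for $R_\rho(F,e)$. These minimizers are mutually $\rho$-orthogonal and belong to a $b$-chain. We arrive at a circulation $\xi+\zeta$ extending $\chi'$, where

$$\zeta\in L(B_{b-1}),\qquad\|\zeta\|_\infty\le2,\qquad\|\zeta\|_\rho^2\le\rho\cdot\ell^b .$$

Apply ROUND to $Z^0$ with weights $\omega^0$. Set $Y^0=Z^0+r$ and $Y^1=Z^1+r+\zeta$. Then

$$\psi_{\omega^1}(\lambda(r+\zeta))\le\tfrac12\psi_{\omega^1}(2\lambda r)+\tfrac12\psi_{\omega^1}(2\lambda\zeta)\le2008\lambda^2\,\omega^1\cdot\ell^b .$$

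So (7) applies to both changes, and its gradient terms vanish. This yields

**Lemma 5:** *Let $Z^0,Z^1$ be integral on $U_{b-1}$ and differ there by a $(b-1)$-step. Then there are $Y^i\in Z^i+L(B_{b-1})$, integral on $U_b$ and differing there by a $b$-step, such that*

$$\Phi_{\theta+\theta^b}(Y^i-tX)\le\Phi_\theta(Z^i-tX)\qquad(i=0,1).$$

*Taking $Z^0=Z^1$ rounds a single circulation.* □

We now construct a monotone integral path along a circulation whose flow values fall into well-separated ranges. Suppose $X=X^1+\dots+X^s$, where $s\le n$ and the $X^b$ are nonnegative integral circulations. Suppose also that there are numbers $\alpha_b$ such that every nonzero entry of $X^b$ is at least $\alpha_b$, and

$$\|X^1+\dots+X^b\|_\infty\le n^8\alpha_b,\qquad\alpha_1\ge n^7,\qquad\alpha_{b+1}\ge n^{14}\alpha_b.\tag{9}$$

Delete the arcs on which $X$ vanishes, and let $B_b$ be the support of $X^{>b}=\sum_{j>b}X^j$. Its components are strongly connected. Put $\tau_b=n/\alpha_b$ and $\sigma_b=\tau_b/n^{13}$.

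A *mark* is a pair $(t,Z)$, where $t\in[0,1]$ and $Z$ is a circulation. Its *error* is $Z-tX$. Its *$b$-shift* to time $t'$ is the mark $(t',Z+(t'-t)X^{>b})$.

A $b$-shift leaves $Z$ unchanged on $U_b$. If $|t'-t|\le2\sigma_b$, it changes the error by at most $2n^{-4}$ in each coordinate, and so multiplies $\Phi_\theta$ by at most $\exp(2n^{-4})$. A 0-shift does not change the error.

**Algorithm REFINE:**

**Input:** A circulation $X$ satisfying (9).

**Output:** A list of integral marks from $(0,0)$ to $(1,X)$ in which consecutive differences are $0,1$ vectors.

- **Step 0:** Begin with the marks $(0,0)$ and $(1,X)$, which are never altered. Set $b\leftarrow1$ and $\theta\leftarrow0$.
- **Step 1:** For each two consecutive marks $(t,Z)$ and $(t',Z')$, apply Lemma 5 to their $(b-1)$-shifts to time $t+\tau_b$. Insert the first resulting mark, and the $b$-shift of the second to time $t+\tau_b+\sigma_b$. Call the interval between these two *special*. Divide $[t+\tau_b+\sigma_b,t']$ into intervals with lengths in $[\tau_b,2\tau_b]$, and insert $(b-1)$-shifts of $(t',Z')$ at the interior division points.
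- **Step 2:** Round singly, by Lemma 5, every mark with $0<t<1$ that is not an end of a special interval. Set $\theta\leftarrow\theta+\theta^b$.
- **Step 3:** Repeat the following $13\log n$ times. For each interval that is not special, let $(t,Z)$ be the average of its end marks. Apply ROUND to $Z$, with the terms of $\Phi_\theta(Z-tX)$ as weights and with the direction supplied by Lemma 4. Insert $(t,Z\pm r)$, choosing the sign that makes the gradient term in (7) nonpositive. When all intervals have been treated, set $\theta\leftarrow\theta+\theta^b$.
- **Step 4:** If $b=s$, stop. Otherwise remove the labels "special", set $b\leftarrow b+1$, and go to Step 1. □

By Lemma 5, convexity and (7), only shifts can increase the largest value of $\Phi_\theta$ over the errors of the marks. This value is therefore at most $n\exp(4sn^{-4})\le2n$. Also $\theta_f\le(1+13\log n)/2$ throughout. Every coordinate of every error is thus at most

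$$D_0=\lambda^{-1}\bigl(\ln4n+(1+13\log n)/2\bigr)=O(\sqrt\Lambda\,\log n)$$

in absolute value. Since $n$ is large, $2D_0\le n$.

We claim that after stage $b$ all marks are integral on $U_b$, consecutive marks differ there by a $b$-step, and all intervals have lengths in $[\sigma_b,2\sigma_b]$.

Step 1 has room to operate, because $3\tau_1\le1$ and $3\tau_b\le\sigma_{b-1}$. The special intervals satisfy the claim by Lemma 5.

Consider any other interval after Step 2. Its difference is zero on $U_{b-1}$. On $e\in M_b$ we have $\alpha_b\le X_e\le n^8\alpha_b$. So the difference at $e$ is an integer between $n-2D_0\ge0$ and $2n^9+2D_0\le n^{10}$.

Each midpoint in Step 3 is half-integral on $M_b$. Both signs of $r$ are therefore permissible, and either one splits every difference into its rounded halves. After $10\log n$ repetitions the differences are $0,1$ vectors on $U_b$.

From then on, each support $S$ is split into $S^+$ and $S^-$. By Lemma 4, another $3\log n$ repetitions bring its cycle rank to at most 1. A $0,1$ circulation of $G/B_b$ with cycle rank at most 1 is a $b$-step. This proves the claim, and the case $b=s$ validates the algorithm.

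Let $Y(t)$ be the circulation of the last mark at or before time $t$. Interpolating between consecutive marks shows that $\|Y(t)-tX\|_\infty\le D_0+1$.

Condition (9) is easily removed. Write any nonnegative integral circulation as a combination of at most $m$ directed cycles with positive integral multiplicities. Place a cycle in class $j$ if its multiplicity lies in $[n^{7j},n^{7j+7})$.

The nonempty odd classes satisfy (9), and so do the nonempty even classes with $j>0$. Class 0 has total at most $n^8$ on each arc. It is handled by (1), with zero supplies, unit capacities and $k=n^8$. Adding the three paths gives

**Lemma 6:** *For every nonnegative integral circulation $X$ there are integral circulations $Y(t)$, nondecreasing for $0\le t\le1$, such that $Y(0)=0$, $Y(1)=X$ and $\|Y(t)-tX\|_\infty\le D$, where $D=O(\sqrt\Lambda\log n)$.* □

Finally, let $x$ be an integral feasible flow in $kG$. After deleting isolated vertices we may take $n=O(m)$. By total unimodularity, $x/k$ is a convex combination of at most $m+1$ integral feasible flows lying between $\lfloor x/k\rfloor$ and $\lceil x/k\rceil$. Let $z^0$ be one with coefficient at least $1/(m+1)$.

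Reverse the arcs on which $x<kz^0$. Then $X=|x-kz^0|$ is a nonnegative integral circulation with entries at most $km/(m+1)$. Any $0,1$ circulation within its support, added to $z^0$ with the original signs, is an integral feasible flow in $G$.

Put $k_0=\lceil2D(m+1)\rceil$. If $k<k_0$, use (1). Otherwise cut $[0,k]$ at integers into intervals $[t,t']$ with lengths between $k_0$ and $2k_0$. Lemma 6 gives, coordinatewise,

$$0\le Y(t'/k)-Y(t/k)\le(t'-t)\frac m{m+1}+2D\le t'-t .$$

By (1), this increment is a sum of $t'-t$ circulations with entries $0,1$, with lag at most $\lceil\log2k_0\rceil$. Concatenate these sums and add $z^0$ to each term. The lag is at most $D+\lceil\log2k_0\rceil$, which proves the

**Theorem:** *Let $G$ be an integral supply-demand network with $m\ge4$ arcs. For every positive integer $k$, every integral feasible flow in $kG$ is a sum $z^1+\dots+z^k$ of integral feasible flows in $G$ with lag at most*

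$$\Delta(m)=O\bigl((\log m)^{3/2}(\log\log m)^{1/2}\bigr).\qquad\square$$

Suppose $P(A,w)$ has a finite positive optimum $k^*$, attained by $y$. Applying the Theorem to $x=yA$ gives an optimal packing with

$$z^1+\dots+z^t\le(t/k^*)\,w+\Delta(m)\mathbf 1\qquad(1\le t\le k^*).$$

Similarly, if $C(A,w)$ has a positive optimum $k_*$, there is an optimal covering whose partial sums are at least $(t/k_*)w-\Delta(m)\mathbf 1$.

## 4. Related applications

Some dependence on $m$ is necessary. Schmidt [13] proved that there is a constant $c_1>0$ with the following property: for any $\xi_1,\dots,\xi_k\in[0,1)$, there are $t\le k$ and $\beta\in[0,1]$ such that

$$\bigl|\#\{i\le t:\xi_i<\beta\}-t\beta\bigr|\ge c_1\log k .$$

Take two directed paths $u_1\dots u_k$ and $v_1\dots v_k$, with rungs $(u_j,v_j)$ and unit capacities. Send one unit from $u_1$ to $v_k$. Each integral feasible flow uses exactly one rung. Let $x$ be the sum of these $k$ flows, so that $x/k$ has value $j/k$ on $(v_j,v_{j+1})$.

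Represent rung $j$ by the point $(j-1)/k$. Schmidt's theorem shows that any sequence of $k$ flows has a partial sum that deviates from its share by at least $c_1\log k-1$ on some arc $(v_j,v_{j+1})$. The deviation on $(u_j,u_{j+1})$ is the opposite one. Here $m=3k-2$. An error of order $\log m$ is thus unavoidable in the Theorem and, with $w=x$, in the packing and covering statements.

Since $\Delta(m)$ does not involve $k$, the Theorem also applies to irrational data. Approximate a real feasible flow $\bar x$ by rational feasible flows, and repeat their decompositions periodically. There are only finitely many integral feasible flows. A diagonal argument therefore produces an infinite sequence of them with

$$\|z^1+\dots+z^t-t\bar x\|_\infty\le\Delta(m)\qquad\text{for all }t .$$

In particular, every doubly stochastic matrix of order $p\ge2$ can be followed forever by permutation matrices, with cumulative error at most $\Delta(p^2)$ in each entry. A crossbar switch can thus serve any constant doubly stochastic rates with this lag and without speedup. Likewise, the edges of a $k$-regular bipartite multigraph on $p+p$ vertices can be partitioned into perfect matchings so that the first $t$ of them contain, within $\Delta(p^2)$, a fraction $t/k$ of each class of parallel edges.

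We have not determined the exact order of the optimal lag: the upper and lower bounds differ by a factor of order $(\log m\log\log m)^{1/2}$. We make no claim about running time. The arguments also use the structure of graphs, so they do not cover the general totally unimodular systems treated in [5].
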